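\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}

\title{\bf Replicator control with an irreversible matrix game: a generic criterion and an undecidability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raju and Krishnaprasad proved that a non-singular matrix game and a frequency independent fitness with distinct entries make the replicator equation controllable, when both can be modulated with either sign. In applications the game can seldom be reversed. We study the problem without reversal, for frequency independent inputs to which no two types respond identically. To a game $B$ we attach a max--min margin $\gamma(B)$ of its controlled best-reply dynamics. For any number of types and inputs, and every game outside a closed set of measure zero, the system is controllable on the open simplex if and only if a linear programming condition holds and both $\gamma(B)$ and $\gamma(-B)$ are positive. Bounded inputs then suffice. For rational data outside the exceptional set, an algorithm decides controllability. No algorithm covers all games: for every sufficiently large number of types and any single rational input with distinct entries, controllability is undecidable. This holds even for symmetric negative definite games with a globally attracting interior equilibrium.
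\end{abstract}

\section{Introduction}

The replicator equation of Taylor and Jonker \cite{TJ} describes how the frequencies of $n$ types change when each type grows according to its fitness. For matrix games its long-term behavior is the subject of a large literature \cite{HS}. A drug, a harvest or a subsidy alters the fitness and turns the equation into a control system on the simplex. The first question about such a system is whether any interior state can be driven to any other. Raju and Krishnaprasad approached it through a Lie bracket on fitness maps. They proved \cite[Theorem 6.2]{RK} that the answer is yes for the fitness $u_0Bx+u_1a$, whenever the payoff matrix $B$ is non-singular and the entries of the vector $a$ are distinct. Their proof uses the Chow--Rashevskii theorem, so both controls must take both signs. A negative $u_0$, however, turns every gain in the game into a loss. Usually one can only bias selection toward some types or others while the game goes on. We therefore ask which games are controllable when $u_0\ge 0$, or when $u_0\equiv1$.

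In section \ref{sec:sys} we formulate this problem for any number of frequency independent inputs. We assume throughout that no two types respond identically to all inputs, which for one input is the hypothesis of \cite{RK}. We record a necessary linear condition (S). We also introduce functions that measure how firmly the inputs can make a given type the best reply.

In section \ref{sec:crit} these functions are used to define a number $\gamma(B)$, and we prove
\[
\text{(S) and }\gamma(\pm B)>0\ \Longrightarrow\ \text{controllability}\ \Longrightarrow\ \text{(S) and }\gamma(\pm B)\ge0 .
\]
The outer conditions agree outside a closed null set of games. The left one describes exactly the games that remain controllable under small changes of the payoffs. It also gives controllability with $u_0\equiv1$ and one bound on the inputs for all pairs of interior states. In section \ref{sec:alg} we approximate $\gamma$ by a finite graph search with an explicit error bound. For rational data, this decides controllability outside the null set.

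In section \ref{sec:und} we show that the remaining gap cannot be closed by an algorithm. For one input and any sufficiently large fixed $n$, controllability is undecidable. The games used in the proof have the simplest uncontrolled dynamics, a gradient ascent of a strictly concave mean fitness to an interior equilibrium. They also satisfy the hypotheses of \cite{RK}, so the difficulty comes entirely from the sign constraint on $u_0$. The criterion and the undecidability theorem both carry over to Lotka--Volterra systems.

\textbf{Historical Remark:} De Leenheer and Aeyels \cite{DA} studied accessibility of controlled Lotka--Volterra equations by Lie brackets. For the related problem of steering learners in a game, Zhang, Du and Dong \cite{ZDD} obtain controllability from a strategy that neutralizes the drift, or from periodicity of the drift. We know of no earlier criterion for general matrix games when the drift can neither be cancelled nor assumed recurrent. Our criterion builds on the observation of Hofbauer, Sorin and Viossat \cite{HSV} that time averages of replicator orbits follow the best-reply dynamics of Gilboa and Matsui \cite{GM}. Large inputs were used to saturate a nonlinearity by Sontag and Sussmann \cite{SS}, and proposition \ref{prop:local} is a normal reachability argument in the sense of Sussmann \cite{Su}.

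On the computational side, Sontag \cite{So} proved NP-hardness of controllability questions for bilinear systems; see also the survey \cite{BT}. Reachability is known to be undecidable for systems with piecewise constant derivatives \cite{AMP,KKSTT}, and for some hybrid systems with open constraints \cite{HR}. Proposition \ref{prop:machine} is a variant of these results, proved here in the form we need. The principle that robust instances are decidable appears in \cite{AB}. Uncontrolled replicator dynamics can itself simulate computation \cite{AFP,Hi}. That mechanism is not available for our games, in which all uncontrolled interior orbits converge to the same point.

\section{Replicator control systems with an irreversible game}\label{sec:sys}

Let $\Delta^{n-1}$, $n\ge2$, be the probability simplex, with vertices $e_1,\dots,e_n$, and let $\e=(1,\dots,1)^T$. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. A fitness map $f$ defines the replicator vector field $\hat f$ with components $\hat f^i=x_i(f^i-x^Tf)$. Fix a matrix $B$ with columns $b_1,\dots,b_n$ and vectors $a_1,\dots,a_m\in\R^n$, and consider
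\begin{equation}\label{sys}
\dot x=u_0\,\widehat{Bx}+\sum_{k=1}^m u_k\,\hat a_k,\qquad u_0\ge0,\quad u_1,\dots,u_m\in\R .
\end{equation}
The \emph{response vector} of type $i$ is $\alpha_i=(a_1^i,\dots,a_m^i)\in\R^m$. \emph{We assume throughout that $\alpha_1,\dots,\alpha_n$ are distinct}, and put $d=\min_{i\ne k}\|\alpha_i-\alpha_k\|_2$.

\begin{definition}
The system \eqref{sys} is \emph{controllable} if any point of $int(\Delta^{n-1})$ can be steered to any other in finite time by integrable controls. It is \emph{boundedly controllable} if there is a constant $U$ such that this can always be done with $u_0\equiv1$ and piecewise constant $u_1,\dots,u_m\in[-U,U]$.
\end{definition}

We prove necessary conditions for the first notion and sufficient conditions for the second. The results therefore apply to every class of controls in between.

Let $\sigma_i(y)=\exp(y_i)/\sum_k\exp(y_k)$ and $A=\mathrm{span}\{\e,a_1,\dots,a_m\}$. The interior solutions of \eqref{sys} are the images $x=\sigma(y)$ of the solutions of
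\begin{equation}\label{log}
\dot y=u_0\,B\sigma(y)+v,\qquad y\in\R^n,\quad v(t)\in A .
\end{equation}
A bounded piecewise constant $v$ gives bounded piecewise constant $u_1,\dots,u_m$.

\begin{remark}\label{rem:rev}
A solution of \eqref{log} for $B$, read backward in time, is a solution for $-B$ with $v$ replaced by $-v$. Hence each notion of controllability holds for $B$ if and only if it holds for $-B$.
\end{remark}

Consider the condition
\begin{equation}\tag{S}
\Big\{\sum_i t_ib_i+v:\ t_i\ge0,\ v\in A\Big\}=\R^n .
\end{equation}
It is equivalent to the following pair: $\mathrm{range}(B)+A=\R^n$, and $Bx^*\in A$ for some $x^*\in int(\Delta^{n-1})$. Indeed, a representation of $-\sum_ib_i$ as in (S) produces $x^*$, and adding a multiple of $x^*$ makes any coefficients nonnegative. Thus (S) can be tested by linear programming and is the same for $B$ and $-B$.

\begin{remark}\label{rem:S}
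By separation, (S) fails if and only if some unit vector $\eta\perp A$ satisfies $\eta^Tb_i\ge0$ for all $i$. It follows that (S) is an open condition on $B$. It is also necessary for controllability, since otherwise the nonconstant function $\sum_i\eta_i\log x_i=\eta^Ty$ never decreases.
\end{remark}

Call type $i$ \emph{extreme} if the polytope
\[
P_i=\Big\{\lambda\in\Delta^{n-1}:\ \lambda_i=0,\ \sum_k\lambda_k\alpha_k=\alpha_i\Big\}
\]
is empty, that is, if $\alpha_i$ is a vertex of the convex hull of the response vectors. We number the types so that type $1$ is extreme. Define $\phi\in\R^n$ by $\phi_i=-\|\alpha_i\|_2^2$, and set
\begin{equation}\label{gdef}
g_i(y)=\min_{\lambda\in P_i}\frac{y_i-\lambda^Ty}{\phi_i-\lambda^T\phi},\qquad g(y)=\min_i g_i(y),
\end{equation}
with $g_i\equiv+\infty$ for extreme $i$. The denominator equals $\sum_k\lambda_k\|\alpha_k-\alpha_i\|_2^2\ge d^2$. For a type that is not extreme, the minimum is attained at a vertex of $P_i$. So $g_i$ is a minimum of finitely many linear forms, and for $v\in A$, $\theta\in\R$,
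\begin{equation}\label{gprop}
g_i(y+v+\theta\phi)=g_i(y)+\theta,\qquad |g_i(y)-g_i(y')|\le 2\|y-y'\|/d^2 .
\end{equation}
For $m=1$, the inequality $g(y)>0$ says that $y_i$ is a strictly concave function of $\alpha_i$. In that case we simply call $y$ strictly concave, and $-y$ strictly convex.

Let $D_i=\{y: y_i>y_k\text{ for all }k\ne i\}$. The next proposition explains the meaning of $g_i$.

\begin{proposition}\label{prop:g}
Let $K\ge0$.
\begin{itemize}
\item[(i).] $g_i(y)>0$ if and only if $y+v\in D_i$ for some $v\in A$.
\item[(ii).] If $g_i(y)>K$, there is $v\in A$ with $\sigma_k(y+v)\le\exp(-Kd^2)$ for all $k\ne i$.
\item[(iii).] If $g_i(y)\le-K$, then $\sigma_i(y)\le\exp(-Kd^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
A system of strict inequalities $Ms<c$ is solvable if and only if $\lambda^Tc>0$ for every nonzero $\lambda\ge0$ with $\lambda^TM=0$ \cite[\S7.8]{Sch}. Applying this to $(\alpha_k-\alpha_i)^Ts<y_i-y_k$, $k\ne i$, gives (i).

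For (ii), write $y=(y-K\phi)+K\phi$. Modulo $A$, the first term lies in $D_i$ by (i), and the second has coordinates $-K\|\alpha_k-\alpha_i\|_2^2$. In their sum, coordinate $i$ exceeds every other by at least $Kd^2$.

For (iii), choose $\lambda\in P_i$ with $y_i-\lambda^Ty\le-Kd^2$. Then $x=\sigma(y)$ satisfies $x_i\le\exp(-Kd^2)\prod_kx_k^{\lambda_k}$.
\end{proof}

\section{Best-reply margin and the controllability criterion}\label{sec:crit}

A \emph{staircase} is a finite sequence of nonnegative vectors $\xi_0,\dots,\xi_N$, $N\ge0$, with steps $\xi_k-\xi_{k-1}=t_ke_{i_k}$, $t_k>0$.

\begin{definition}
A \emph{reply chain} is a staircase in $\R^n$ that starts at a positive multiple of $e_1$. With $w_k=\xi_k/|\xi_k|$, its \emph{margin} is the least of the numbers
\[
g_{i_k}(Bw_{k-1}),\quad g_{i_k}(Bw_k)\quad(1\le k\le N),\qquad g(Bw_N).
\]
The \emph{best-reply margin} $\gamma(B)$ is the supremum of the margins of all reply chains. We put $\Gamma(B)=\min\{\gamma(B),\gamma(-B)\}$.
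\end{definition}

During step $k$ the state $w$ moves straight toward the vertex $e_{i_k}$. By concavity, $g_{i_k}(Bw)$ is at least the margin throughout the step. A chain of positive margin is therefore an orbit of the best-reply dynamics for the payoffs $Bw+v$, with $v\in A$ chosen by the controller. It ends in a state where every type can be made the unique best reply.

\begin{remark}\label{rem:gamma}
If all types are extreme, then $\gamma\equiv+\infty$. Otherwise $\gamma$ is finite, and \eqref{gprop} shows that it is Lipschitz in $B$ and that
\begin{equation}\label{shift}
\gamma(B+\theta\phi\,\e^T)=\gamma(B)+\theta .
\end{equation}
We write $\Lambda=2\max_i\|b_i\|/d^2$. Each finite function $\xi\mapsto g_i(B\xi)$ is $\Lambda$-Lipschitz for the $\ell^1$ norm.
\end{remark}

We need three propositions. The first extracts staircases from trajectories.

\begin{proposition}\label{prop:stair}
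Let $\xi(t)$, $0\le t\le T$, be an absolutely continuous curve with nonnegative, nondecreasing coordinates. Let $C_i$ be sets such that, for almost every $t$, $\dot\xi_i(t)>0$ implies $\xi(t)\in C_i$. For every $\epsilon>0$ there is a staircase from $\xi(0)$ to $\xi(T)$ in which every point of a step in direction $e_i$ is within $\ell^1$ distance $\epsilon$ of $C_i$.
\end{proposition}

\begin{proof}
Divide $[0,T]$ into finitely many intervals on which $|\xi|$ grows by at most $\epsilon$. On each interval, carry out the nonzero coordinate increments one after another. These steps and the original curve lie in a common box of diameter at most $\epsilon$. If coordinate $i$ has a nonzero increment, that box meets $C_i$.
\end{proof}

The second goes in the opposite direction. A \emph{reply polygon} is a finite sequence of points in $\R^n$ in which each step $z\to z'$ is of one of two kinds: either $z'-z\in A$, or $z'-z=tb_i$ with $t>0$ and $g_i(z),g_i(z')>0$. A \emph{$U$-control} for \eqref{log} has $u_0\equiv1$ and piecewise constant $v$ with $\|v\|\le U$.

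\begin{proposition}\label{prop:track}
Given a reply polygon from $z$ to $z'$ and $\rho>0$, there are $\delta,U,R_0>0$ with the following property. For $R\ge R_0$, every $y$ with $\|y/R-z\|<\delta$ can be steered by a $U$-control to some $y'$ with $\|y'/R-z'\|<\rho$.
\end{proposition}

\begin{proof}
The property is preserved under concatenation, by choosing the constants from the last step backward. So consider one step. The rescaled curve $Y(s)=y(Rs)/R$ obeys $dY/ds=B\sigma(RY)+v$.

If $z'-z\in A$, apply $v=(z'-z)/\epsilon$ for rescaled time $\epsilon$. The final error is at most $\delta+\epsilon\max_i\|b_i\|$, which is less than $\rho$ for small $\delta$ and $\epsilon$.

If $z'-z=tb_i$, choose $v',v''\in A$ with $z+v'\in D_i$ and $z'+v''\in D_i$. By the first case it suffices to track the segment from $z+v'$ to $z'+v''$. It lies in the open convex cone $D_i$, and so does its closed $\rho'$-neighborhood for some $0<\rho'<\rho$. On this neighborhood $B\sigma(RY)\to b_i$ uniformly as $R\to\infty$. Apply $v=(v''-v')/t$ for rescaled time $t$. For $\delta=\rho'/2$ and large $R$, the solution stays within $\rho'$ of the uniform motion along the segment, whose velocity is $b_i+v$.
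\end{proof}

The third gives exact steering where $g$ is large.

\begin{proposition}\label{prop:local}
Assume (S). There is $K$ such that, for every compact connected set $Q\subset\{g>K\}$, there is $U$ for which any point of $Q$ can be steered to any other by a $U$-control.
\end{proposition}

\begin{proof}
Since (S) is open, proposition \ref{prop:g}(ii) gives $K$ with the following property. If $g(y)>K$, there are $v_1,\dots,v_n\in A$ such that the vectors $f_i=B\sigma(y+v_i)$ satisfy (S) in place of the $b_i$. Fix such a $y$.

Let $\Theta_t$ be the flow of $B\sigma$, and let $S_v^\epsilon$ be the time-one map of $\epsilon B\sigma+v$. Thus $S_v^0$ is translation by $v$. For $\epsilon>0$, $S_v^\epsilon$ is the result of applying the control $v/\epsilon$ for time $\epsilon$. Define the smooth map
\[
F(\epsilon,z,t,v)=S^\epsilon_v\circ\big(S^\epsilon_{-v_n}\Theta_{t_n}S^\epsilon_{v_n}\big)\circ\dots\circ\big(S^\epsilon_{-v_1}\Theta_{t_1}S^\epsilon_{v_1}\big)(z),\qquad (t,v)\in\R^n\times A .
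\]
We have $F(0,y,0,0)=y$, and the differential in $(t,v)$ at this point is $\sum_it_if_i+v$. It is onto, and its kernel contains a vector with all $t_i>0$. Near the origin, the set $\{(t,v):F(0,y,t,v)=y\}$ is therefore a manifold with such a tangent vector. Hence it contains a point $(t^*,v^*)$ with all $t_i^*>0$ at which the differential is still onto.

By the implicit function theorem, $F(\epsilon,z,t,v)=z'$ has a solution near $(t^*,v^*)$ for all small $\epsilon$ and all $z,z'$ near $y$. Fixing one $\epsilon>0$, we obtain a neighborhood of $y$ whose points can be steered to one another with a common bound on the control. Finitely many such neighborhoods cover $Q$, and $Q$ is connected.
\end{proof}

\begin{theorem}\label{thm:crit}
Let the response vectors be distinct.
\begin{itemize}
\item[(i).] If (S) holds and $\Gamma(B)>0$, then \eqref{sys} is boundedly controllable.
\item[(ii).] If \eqref{sys} is controllable, then (S) holds and $\Gamma(B)\ge0$.
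\item[(iii).] The set $Z=\{B:\Gamma(B)=0\}$ is closed and has Lebesgue measure zero. For $B\notin Z$, controllability, bounded controllability and the hypothesis of (i) are equivalent.
\item[(iv).] All games in some neighborhood of $B$ give controllable systems if and only if $B$ satisfies the hypothesis of (i).
\end{itemize}
\end{theorem}

\begin{proof}
(i). The open convex cone $\{g>0\}$ contains $\phi$. Each of its points $z$ is joined to $\phi$ by a reply polygon. To see this, use (S) to write $\phi-z=\sum_it_ib_i+v$ with $t_i\ge0$, and repeat the steps $t_1b_1/M,\dots,t_nb_n/M,v/M$ a total of $M$ times. For large $M$ the polygon stays close to the segment $[z,\phi]$, hence in the cone.

The origin is also joined to $\phi$ by a reply polygon. Indeed, a reply chain of positive margin gives the polygon $0,B\xi_0,\dots,B\xi_N$, which ends in $\{g>0\}$. Its first step is allowed because type $1$ is extreme.

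Let $Q\subset\{g>0\}$ be a closed ball with center $\phi$ and radius $\rho>0$. Apply proposition \ref{prop:track} to the polygons from $0$ and from the points of the compact set $2Q$. We obtain $\delta,U,R_0$ such that, for every $R\ge R_0$,
\[
\text{every point of }\{\|y\|<\delta R\}\cup 2RQ\text{ can be steered into }RQ\text{ by a $U$-control.}
\]
Choose these constants to serve for $-B$ as well, and enlarge $R_0$ so that $R_0Q\subset\{g>K\}$, with $K$ as in proposition \ref{prop:local}.

Any $y$ satisfies $\|y\|<\delta2^kR_0$ for some $k\ge0$. It can then be steered successively into $2^kR_0Q,\ 2^{k-1}R_0Q,\dots,R_0Q$. The same argument for $-B$, with remark \ref{rem:rev}, shows that any $y'$ can be reached from a point of $R_0Q$. Proposition \ref{prop:local}, applied to $R_0Q$, joins the two pieces. None of the bounds depends on $y$ or $y'$.

(ii). Condition (S) is necessary by remark \ref{rem:S}. By remark \ref{rem:rev} it remains to prove $\gamma(B)\ge0$, and we may assume that some type is not extreme. Fix $R>0$, and fix $K$ so large that $\eta=n\exp(-Kd^2)\le1/2$. Steer $y(0)=Rb_1$ to a point $y(T)\in\R\e$, which corresponds to the barycenter. With $x=\sigma(y)$, put
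\[
\xi(t)=Re_1+\int_0^tu_0\,x\,ds,\qquad
\tilde\xi(t)=Re_1+\sum_i e_i\int_0^tu_0\,x_i\,\mathbf 1_{\{g_i(y)>-K\}}\,ds .
\]
By \eqref{log}, $y(t)-B\xi(t)\in A$. Proposition \ref{prop:g}(iii) gives $|\xi-\tilde\xi|\le\eta|\xi|$, and hence $|\xi-\tilde\xi|\le2\eta|\tilde\xi|$. Therefore, almost everywhere,
\[
\frac{d\tilde\xi_i}{dt}>0\ \Longrightarrow\ g_i(B\tilde\xi)\ge-K-2\eta\Lambda|\tilde\xi| .
\]
Also $g(B\tilde\xi(T))\ge-2\eta\Lambda|\tilde\xi(T)|$, because $g(y(T))=0$.

Proposition \ref{prop:stair} with $\epsilon=1$ yields a reply chain from $Re_1$ to $\tilde\xi(T)$. Each point $\zeta$ of a step in direction $e_i$ satisfies $|\zeta|\ge R$ and $g_i(B\zeta)\ge-K-2\Lambda-2\eta\Lambda|\zeta|$. Dividing by $|\zeta|$, we get
\[
\gamma(B)\ge-\frac{K+2\Lambda}{R}-2n\Lambda\exp(-Kd^2).
\]
Now let $R\to\infty$, and then $K\to\infty$.

(iii). If all types are extreme, $Z$ is empty. Otherwise $\Gamma$ is continuous, so $Z$ is closed, and by \eqref{shift}
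\begin{equation}\label{tent}
\Gamma(B+\theta\phi\,\e^T)=\min\{\gamma(B)+\theta,\ \gamma(-B)-\theta\}.
\end{equation}
Each line in the direction $\phi\,\e^T$ thus meets $Z$ in at most two points, and $Z$ is null by Fubini's theorem. The equivalence follows from (i) and (ii).

(iv). The hypothesis of (i) is open. If it fails, then either (S) fails or, by \eqref{tent}, there are arbitrarily close games with $\Gamma<0$. In both cases (ii) applies.
\end{proof}

\begin{corollary}\label{cor:ext}
If all types are extreme, \eqref{sys} is controllable if and only if (S) holds. In particular, let $a$ have distinct entries, and use $a$ and its entrywise square as the two inputs. Then every non-singular game with an interior equilibrium is boundedly controllable.
\end{corollary}

\begin{proof}
Here $\Gamma\equiv+\infty$. Distinct points of a parabola are vertices of their convex hull, and an interior equilibrium $x^*$ has $Bx^*\in\R\e\subset A$.
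\end{proof}

\begin{corollary}
Let $\e,a_1,\dots,a_m$ be linearly independent, with $m\le n-2$, and let $B$ have independent standard Gaussian entries. Then \eqref{sys} is controllable with probability at most $2^{1-n}\sum_{k=0}^m\binom{n-1}{k}$. Equality holds if all types are extreme.
\end{corollary}

\begin{proof}
The columns of $B$ project to $n$ independent centered nondegenerate Gaussian vectors in $\R^n/A$, a space of dimension $D=n-1-m$. By Wendel's theorem \cite{We}, they lie in a common half-space through the origin with probability $2^{1-n}\sum_{k=0}^{D-1}\binom{n-1}{k}$. The complementary event is (S).
\end{proof}

With one input the probability is thus at most $n2^{1-n}$. If the game could be reversed, it would be $1$ by \cite{RK}.

\subsection{Examples with one input}

Let $m=1$ and $\alpha_1<\dots<\alpha_n$, so that the extreme types are $1$ and $n$. If $b_1$ is strictly concave, the chain consisting of $e_1$ alone gives $\gamma(B)>0$. If $b_n$ is strictly convex, the chain $e_1,\ e_1+te_n$ with large $t$ gives $\gamma(-B)>0$. Both properties are compatible with (S): let $b_2,\dots,b_{n-1}$ be a basis modulo $A$, let $b_1$ be a large multiple of $\phi$, and put $b_n=-\sum_{i<n}b_i$. So controllable games form a set with nonempty interior for every $n$.

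For $n=3$ and $a=(1,2,3)^T$, put $c_j=2B_{2j}-B_{1j}-B_{3j}$. Then $g(Bw)=c^Tw/2$. A chain stays on the edge $[e_1,e_3]$ until its first step toward $e_2$, which gives
\[
\gamma(B)=\tfrac12\max\{c_1,c_3\}.
\]
The system is therefore controllable if $c_1c_3<0$ and is not controllable if $c_1c_3>0$. The zero-sum rock-paper-scissors game has $c=\pm(3,0,-3)$ and is controllable. The coordination game $B=I$ has $c=(-1,2,-1)$ and is not, although it satisfies (S) and the hypotheses of \cite{RK}.

A game with $c=(0,1,-1)$ lies in $Z$ and is controllable. Indeed, $\hat a$ moves the state along the whole of each level curve of $\log(x_2^2/x_1x_3)$. This function has derivative $u_0(x_2-x_3)$, and the input can hold $x_3/x_2$ at any positive value.

\section{Computation of the margin}\label{sec:alg}

The definition of $\gamma$ involves chains of arbitrary length. It can still be approximated on a grid, because best-reply steps contract earlier rounding errors.

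Assume that some type is not extreme. For an integer $M\ge2$, let $h=1/M$ and $\mathcal G=\Delta^{n-1}\cap h^2\mathbb Z^n$. Whenever $z,z',q\in\mathcal G$ satisfy
\begin{equation}\label{edge}
|z'-(1-h)z-hq|\le2nh^2,
\end{equation}
draw an edge from $z$ to $z'$ with weight $\min\{g_i(Bz):q_i>0\}$. The value of a path from $e_1$ to $z$ is the least of $g(Bz)$ and its edge weights. Let $\gamma_M(B)$ be the largest value of a path starting at $e_1$. Finding it is a bottleneck path problem on at most $(M^2+1)^{n-1}$ nodes.

\begin{theorem}\label{thm:alg}
If some type is not extreme, then $|\gamma(B)-\gamma_M(B)|\le(2n+2)\Lambda/M$. Moreover, there is an algorithm which takes rational $B,a_1,\dots,a_m$ with distinct response vectors, halts whenever $B\notin Z$, and on halting correctly states whether \eqref{sys} is controllable.
\end{theorem}

\begin{proof}
Take a reply chain of margin $\mu$, scaled to start at $e_1$. Cut its polygonal curve at the points of norm $(1-h)^{-j}$, $j\ge0$, and let $w^j$ be these points normalized. Then $w^{j+1}=(1-h)w^j+hq^j$, where $q^j\in\Delta^{n-1}$ is supported on the directions used between the two cuts. Every normalized point of that piece is within $2h$ of $w^j$. The same holds for the last, incomplete piece, which we discard.

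Round the coordinates of $w^j$ and $q^j$ up or down to obtain points of $\mathcal G$. This moves each point by at most $nh^2$ and does not enlarge its support. The rounded points satisfy \eqref{edge} and form a path of value at least $\mu-\Lambda(2h+nh^2)$. Hence $\gamma_M\ge\gamma-(2n+2)\Lambda h$.

Conversely, take a path $z^0=e_1,z^1,\dots$ of value $\gamma_M$, with associated vectors $q^j$. Define $w^0=e_1$ and $w^{j+1}=(1-h)w^j+hq^j$. By \eqref{edge},
\[
|w^{j+1}-z^{j+1}|\le(1-h)|w^j-z^j|+2nh^2,
\]
so $|w^j-z^j|\le2nh$ for all $j$. The increments of $(1-h)^{-j}w^j$ are positive multiples of $q^j$. Splitting them into coordinate steps gives a reply chain, whose normalized points during increment $j$ stay within $2h$ of $w^j$. Its margin is at least $\gamma_M-(2n+2)\Lambda h$.

The algorithm first tests (S), which settles the question if (S) fails or all types are extreme. Otherwise it computes $\gamma_M(\pm B)$ for $M=2,3,\dots$ until the error bound determines the sign of $\Gamma(B)$. It then applies theorem \ref{thm:crit}.
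\end{proof}

\section{Undecidability for a single input}\label{sec:und}

We now let $m=1$, with a rational input vector $a$ whose entries are $\alpha_1<\dots<\alpha_n$. We pass from a counter machine to a game through an intermediate model.

\begin{definition}
A \emph{guarded system} consists of finitely many \emph{modes} $(V_j,G_j)$ and a \emph{target}. Each velocity $V_j$ is a rational vector. Each guard $G_j$, and the target, is defined by finitely many strict rational affine inequalities. A \emph{move} in mode $j$ is a segment $[r,r+tV_j]\subset G_j$ with $t>0$. A \emph{run} is a finite sequence of consecutive moves.

The system is \emph{conical of size $(J,s)$} if it has modes $0,\dots,J-1$ and target $G_J$, where $G_0$ is the whole space and
\[
G_j=\{r:\ \ell_{jl}(r)>0\text{ for }l=1,\dots,s\},\qquad 1\le j\le J,
\]
for some linear forms $\ell_{jl}$.
\end{definition}

\begin{proposition}\label{prop:machine}
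There are $J,s\ge1$, a non-recursive set $\mathcal H\subset\mathbb N$, and an algorithm that turns each $\nu\in\mathbb N$ into a conical guarded system of size $(J,s)$, in which some run leads from the origin to the target if and only if $\nu\in\mathcal H$.
\end{proposition}

The proof is in supplemental calculations section \ref{sup:machine}.

Let $n\ge n_0=J(s+2)+2$. Choose $J$ disjoint blocks of consecutive types
\[
I_j=\{p_j-1,\ p_j,\ p_j+1,\dots,p_j+s\}\subset\{2,\dots,n-1\},\qquad 1\le j\le J,
\]
and put $p_0=1$. The types $p_0,\dots,p_J$ are called \emph{principal}, and all others \emph{auxiliary}. Type $p_j$ will carry out mode $j$, and the other types in its block will enforce the guard. Define $\lambda_{jl}\in(0,1)$ by $\alpha_{p_j}=\lambda_{jl}\alpha_{p_j-1}+(1-\lambda_{jl})\alpha_{p_j+l}$, and let
\[
L_{jl}(y)=y_{p_j}-\lambda_{jl}\,y_{p_j-1}-(1-\lambda_{jl})\,y_{p_j+l}.
\]
These forms vanish on $A$ and are positive on strictly concave vectors. If $x=\sigma(y)$ and $x_{\rm aux}$ is the total frequency of the auxiliary types, then
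\begin{equation}\label{leak}
x_{p_j}=\exp(L_{jl}(y))\,x_{p_j-1}^{\lambda_{jl}}\,x_{p_j+l}^{1-\lambda_{jl}}\le\exp(L_{jl}(y))\,x_{\rm aux}.
\end{equation}

This inequality controls the errors of the simulation. A mode whose guard fails is still played with small positive frequency, and over a long time the effect could accumulate. By \eqref{leak}, such play is always accompanied by far more play of auxiliary types. We arrange that auxiliary types push every guard toward failure.

\begin{proposition}\label{prop:game}
From a conical guarded system of size $(J,s)$ one can compute a symmetric rational $n\times n$ matrix $B$ with the following properties, for all $1\le j\le J$ and $1\le l\le s$.
\begin{itemize}
\item[(B1).] $L_{jl}(b_{p_i})=\ell_{jl}(V_i)$ for $0\le i<J$.
\item[(B2).] $L_{jl}(b_k)<0$ for every auxiliary type $k$.
\item[(B3).] If $t_0,\dots,t_{J-1}\ge0$ and $\sum_it_iV_i\in G_j$, then $g_{p_j}\big(\sum_it_ib_{p_i}\big)>0$.
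\item[(B4).] $b_{p_J}$ is strictly concave and $b_n$ is strictly convex.
\item[(B5).] $B$ is positive definite, and $Bx^*\in\R\e$ for some $x^*\in int(\Delta^{n-1})$.
\end{itemize}
\end{proposition}

The construction is in supplemental calculations section \ref{sup:game}.

\begin{theorem}\label{thm:und}
Fix $n\ge n_0$ and $a\in\mathbb Q^n$ with distinct entries. No algorithm decides, for symmetric negative definite integer matrices $B$ having an interior equilibrium, whether
\[
\dot x=u_0\,\widehat{Bx}+u_1\,\hat a,\qquad u_0\ge0,
\]
is controllable. More precisely, from $\nu\in\mathbb N$ one can compute such a matrix for which the system is boundedly controllable if $\nu\in\mathcal H$, and is not controllable if $\nu\notin\mathcal H$.
\end{theorem}

\begin{proof}
Let $B$ be obtained from $\nu$ by propositions \ref{prop:machine} and \ref{prop:game}. By remark \ref{rem:rev} and a change of time scale, it suffices to prove the two assertions for this $B$. A suitable positive multiple of $-B$ is then the required matrix.

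\emph{A run implies bounded controllability.} Suppose that a run leads from $0$ to $G_J$. Its first move is in mode $0$, since no other guard contains the origin. Replace each move $tV_i$ by the step $te_{p_i}$. The successive endpoints form a reply chain. By (B3), and because type $1$ is extreme, the relevant function $g_{p_i}$ is positive at both ends of each step. At the final point $\xi$ we have $g_{p_J}(B\xi)>0$, again by (B3). Append the step $te_{p_J}$. By (B4), for large $t$,
\[
g(B\xi+tb_{p_J})\ge g(B\xi)+t\,g(b_{p_J})>0 .
\]
Thus $\gamma(B)>0$. Since type $n$ is extreme and $b_n$ is strictly convex, the chain $e_1,\ e_1+te_n$ with large $t$ gives $\gamma(-B)>0$. Condition (S) follows from (B5), and theorem \ref{thm:crit}(i) applies.

\emph{Controllability implies a run.} By (B2), there is $c>0$ with $L_{jl}(b_k)\le-c$ for all $j,l$ and all auxiliary $k$. Let $\beta$ bound the numbers $|L_{jl}(b_{p_i})|$, $0\le i\le J$, and choose $K>0$ with $J\beta\exp(-K)\le c$. Let $y(0)$ be a negative multiple of $\phi$ such that $L_{jl}(y(0))\le-K-1$ for all $j,l$. Steer this state to the barycenter, where all $L_{jl}$ vanish.

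Call an index $j\ge1$ \emph{active} at time $t$ if $L_{jl}(y(t))\ge-K$ for all $l$. The index $0$ is always active. Let $T$ be the first time at which $J$ is active. For $t\le T$ put
\[
\xi_i(t)=\int_0^tu_0\,x_{p_i}\,\mathbf 1_{\{i\text{ active}\}}\,dt'\quad(0\le i<J),\qquad r(t)=\sum_{i<J}\xi_i(t)V_i .
\]
Consider the sum $\frac{d}{dt}L_{jl}(y)=u_0\sum_kx_kL_{jl}(b_k)$ for $t<T$. By (B1), the active principal types contribute $\frac{d}{dt}\ell_{jl}(r)$. There are at most $J$ inactive principal types, and by \eqref{leak} each has frequency at most $\exp(-K)x_{\rm aux}$. Hence, almost everywhere,
\[
\frac{d}{dt}\big(L_{jl}(y)-\ell_{jl}(r)\big)\le u_0\,x_{\rm aux}\big(J\beta\exp(-K)-c\big)\le0 .
\]
It follows that $\ell_{jl}(r(t))\ge L_{jl}(y(t))+K+1$ on $[0,T]$. So whenever $j\ge1$ is active, $\ell_{jl}(r(t))\ge1$ for every $l$. In particular $r(T)\in G_J$.

Apply proposition \ref{prop:stair} to $(\xi_0,\dots,\xi_{J-1})$, with $C_0$ the whole space and
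\[
C_j=\Big\{\xi:\ \ell_{jl}\Big(\sum_i\xi_iV_i\Big)\ge1\text{ for all }l\Big\},\qquad 1\le j<J .
\]
For small $\epsilon$, the map $\xi\mapsto\sum_i\xi_iV_i$ takes the resulting staircase to a run from $0$ to $r(T)$. Therefore $\nu\in\mathcal H$.
\end{proof}

\begin{remark}
For the games in theorem \ref{thm:und}, the interior equilibrium is evolutionarily stable and attracts all uncontrolled interior orbits \cite{HS}. All of these games satisfy (S). Some of the uncontrollable ones lie in $Z$, since otherwise theorem \ref{thm:alg} would decide membership in $\mathcal H$. Together with the last example of section \ref{sec:crit}, this shows that the inequalities for $\Gamma$ in theorem \ref{thm:crit}(i) and (ii) cannot be interchanged.
\end{remark}

\begin{corollary}
Consider the Lotka--Volterra system
\[
\dot N_i=N_i\Big(r_i+\sum_{j=1}^{n-1}C_{ij}N_j+\sum_{k=1}^mu_kc_k^i\Big),\qquad i=1,\dots,n-1,
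\]
on the open positive orthant, with integrable real controls. Suppose that the vectors $(c_1^i,\dots,c_m^i)$ are distinct and nonzero. Put $B=\left[\begin{smallmatrix}C&r\\0&0\end{smallmatrix}\right]$ and $a_k=(c_k,0)$. The system is controllable if (S) holds and $\Gamma(B)>0$, and only if (S) holds and $\Gamma(B)\ge0$. For $m=1$, fixed $n\ge n_0$ and fixed rational $c_1$, its controllability is undecidable for integer $C,r$.
\end{corollary}

\begin{proof}
Under the classical substitution $N_i=x_i/x_n$ \cite{HS}, system \eqref{sys} becomes
\[
\frac{d}{dt}\log N_i=u_0x_n\big(r_i+(CN)_i\big)+\sum_ku_kc_k^i .
\]
Lotka--Volterra trajectories are thus trajectories of \eqref{sys} with $u_0=1/x_n$. Conversely, trajectories with $u_0\equiv1$ become Lotka--Volterra trajectories after a change of time. Subtracting the last row of a payoff matrix from every row does not change its replicator field, so every game arises in this way. Now apply theorems \ref{thm:crit} and \ref{thm:und}.
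\end{proof}

\section{Conclusion}

When a matrix game cannot be reversed, Lie brackets no longer settle the controllability of its replicator dynamics. For frequency independent inputs with distinct response vectors, we have shown that almost every case is settled by the linear condition (S) and the best-reply margins of $B$ and $-B$. These margins can be approximated to any accuracy. With one input and sufficiently many types, no algorithm settles every case, even for strictly concave potential games.

Three questions are left open. The first is the case of types with equal response vectors, as when a drug acts on one type only. The second is controllability under a prescribed bound on the inputs. The third is the extension to nonlinear fitness maps, for which the accumulated fitness is no longer determined by the accumulated frequencies.

\appendix
\renewcommand{\thesubsection}{(\alph{subsection})}
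\section{Supplemental Calculations}

\subsection{Proof of proposition \ref{prop:machine}}\label{sup:machine}

There is a deterministic two-counter machine for which the set $\mathcal H$ of $\nu$ such that it halts from counter values $(\nu,0)$ is not recursive \cite[Chapter 14]{Mi}. Represent it by a finite directed graph with a start node $i_0$ and a different halting node. Each edge $\varepsilon$ carries an increment $\kappa_\varepsilon\in\{-1,0,1\}^2$ of the counters $c=(c_1,c_2)$. An edge with zero increment may carry a test $c_k<1/2$ or $c_k>1/2$. The machine halts exactly when some walk from $i_0$ to the halting node passes all its tests.

After subdividing with idle edges, we may assume that there are no loops and that two distinct edges share at most one endpoint. Add one more idle edge, denoted $*$, from the halting node to a new node.

\emph{Step 1: an affine guarded system.} The state is $r=(q,c,\tau)$. Here $q$ has one coordinate for each node, $c\in\R^2$, and $\tau$ has one coordinate, a tolerance, for each edge. For an edge $\varepsilon$ from $i$ to $i'$, let $G_\varepsilon$ be defined by the test of $\varepsilon$, if any, together with
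\begin{align}
&|q_k|<\tau_\varepsilon\quad(k\ne i,i'),\qquad |q_i+q_{i'}-1|<\tau_\varepsilon,\label{tube}\\
&\tau_\varepsilon<\tau_{\varepsilon'}/2\quad(\varepsilon'\ne\varepsilon).\label{halve}
\end{align}
For each $\varepsilon\ne*$ there is an \emph{edge mode}, with velocity $(e_{i'}-e_i,\kappa_\varepsilon,0)$ and guard $G_\varepsilon$. For each $\varepsilon$, including $*$, there is an unguarded \emph{tightening mode}, which decreases $\tau_\varepsilon$ and changes nothing else. The target is $G_*$. Put $\delta=1/100$ and $r^0=(e_{i_0},(\nu,0),(\delta,\dots,\delta))$.

If $\nu\in\mathcal H$, there is a run from $r^0$ to the target. Follow the computation. Before each edge, lower its tolerance to a positive value satisfying \eqref{halve}, and then use its edge mode for time $1$. At the end, lower $\tau_*$ in the same way.

Conversely, suppose that a run reaches the target from a point $r$ with $\|r-r^0\|\le\delta$. We claim that $\nu\in\mathcal H$. Tolerances never increase, so they are at most $2\delta$ throughout. Some edge mode is used, since otherwise $q_{i_0}\ge1-\delta$ would violate \eqref{tube} for $*$.

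Ignore the tightening moves, and group consecutive moves in the same edge mode into phases. Let their edges be $\varepsilon_1,\dots,\varepsilon_N$ and their total durations $t_1,\dots,t_N$, and put $\varepsilon_{N+1}=*$. By \eqref{halve}, the tolerance in use is at least halved at each change of edge. So from the start of phase $k$ onward, the tolerance in use is at most $\rho_k=4\delta2^{-k}$.

Let $q^k$ be the value of $q$ after phase $k$. It satisfies \eqref{tube} for both $\varepsilon_k$ and $\varepsilon_{k+1}$, with tolerance $\rho_k$. These two edges have a common endpoint, since otherwise $1<3\rho_k$. This endpoint $i_k$ is unique, and \eqref{tube} gives
\[
\|q^k-e_{i_k}\|<2\rho_k .
\]
The same bound holds for $k=0$, with $q^0$ the initial value. If $\varepsilon_k$ goes from $i$ to $i'$, we conclude that
\[
\|t_k(e_{i'}-e_i)-(e_{i_k}-e_{i_{k-1}})\|<2\rho_k+2\rho_{k-1}=24\delta2^{-k}.
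\]
Two cases are possible. Either $i_k=i_{k-1}$ and $t_k<24\delta2^{-k}$, or $(i,i')=(i_{k-1},i_k)$ and $|t_k-1|<24\delta2^{-k}$.

The phases of the second kind form a walk from $i_0$ to $i_N$. The node $i_N$ is the common endpoint of $\varepsilon_N$ and $*$, so it is the halting node. Between phases, the integer counters of this walk differ from $c$ by at most
\[
\delta+\sum_{k\ge1}24\delta2^{-k}=\tfrac14 .
\]
The walk therefore passes all its tests, and $\nu\in\mathcal H$.

\emph{Step 2: a conical system.} Use states $(\pi,h,r)$, with two new scalar coordinates, and the following modes.
\begin{itemize}
\item Mode $0$ has velocity $(1,0,0)$ and is unguarded.
\item The \emph{loading mode} has velocity $(0,1,r^0)$ and guard $\|r-hr^0\|<\delta\pi$.
\item Each mode $(V,G)$ of step 1 gives a mode with velocity $(0,0,V)$ and guard $\{0<\pi<h,\ r/h\in G\}$.
\end{itemize}
The target is $\{0<\pi<h,\ r/h\in G_*\}$. After multiplication by $h$, all these conditions are strict homogeneous linear inequalities. Repeating inequalities where necessary, we obtain a conical system whose size $(J,s)$ does not depend on $\nu$.

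If $\nu\in\mathcal H$, use mode $0$ for time $1$ and the loading mode for time $2$. This leads from the origin to $(1,2,2r^0)$. Then follow the run of step 1, scaled by $2$.

Conversely, take a run from the origin to the target. Since $h>0$ at the end, there is a last loading move, after which $h$ is constant. The coordinate $\pi$ never decreases and is less than $h$ at the end. So at the end of the last loading move, $\|r-hr^0\|<\delta\pi<\delta h$. From then on, $r/h$ performs a run of step 1 that starts within $\delta$ of $r^0$ and ends in $G_*$. Hence $\nu\in\mathcal H$. \qed

\subsection{Proof of proposition \ref{prop:game}}\label{sup:game}

We first work with the types $1,\dots,n-1$, restricting $\phi$, $a$ and $\e$ to these coordinates, and add type $n$ at the end. The forms $L_{jl}$ do not involve coordinate $n$.

\emph{Step 1: the guards.} Define a symmetric matrix $C$ of size $n-1$ as follows. Its row and column $p_J$ equal $\phi$. The remaining entries between principal types are zero. In column $p_i$, $i<J$, choose the entries in the rows $p_j+l$ so that (B1) holds, and put zero in the other auxiliary rows. This is possible because coordinate $p_j+l$ occurs in $L_{jl}$ and in no other of the forms. Fill in the principal rows by symmetry.

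Finally, let all entries between auxiliary types, including the diagonal ones, equal a constant $M_0$. On an auxiliary column $k$, the form $L_{jl}$ takes the value $C_{p_jk}-M_0$. So (B2) holds for large $M_0$.

\emph{Step 2: definiteness and separation of the blocks.} Let $\chi_j$ be the indicator vector of $I_j$, and put
\[
P=e_1e_1^T+\sum_{j=1}^J\chi_j\chi_j^T+\sum_{k<n\text{ auxiliary}}e_ke_k^T .
\]
This matrix is positive definite, because the vectors that appear span $\R^{n-1}$. Let $\omega$ be obtained from $\phi$ by replacing its values on each block with those of the chord joining the two ends of the block. Then $\omega$ is concave and is affine on each block. Its slope drops strictly at every index $1<k<n-1$ that is not interior to a block. Set
\[
B'=C+M_1P+M_2(\omega\e^T+\e\omega^T).
\]
Each $L_{jl}$ vanishes on $e_1$, $\e$, $\omega$ and all the $\chi_{j'}$, and is nonpositive on $e_k$ for auxiliary $k$. So (B1) and (B2) persist for $M_1,M_2\ge0$.

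Choose $M_1$ so that $C+M_1P$ is positive definite. Then $B'$ is positive definite on $\e^\perp$ for every $M_2$.

Modulo $\e$, column $p_J$ of $B'$ is $\phi+M_1\chi_J+M_2\omega$. At an index interior to a block, only $\phi$ changes slope, and its slope drops. At every other index the drop in the slope of $M_2\omega$ dominates when $M_2$ is large. So this column is strictly concave for large $M_2$.

For a vector $y$, let $T_jy$ be $y$ minus the affine function of $\alpha$ that agrees with $y$ at $p_j-1$ and $p_j$. The vector $T_j\omega$ is strictly negative outside $I_j$. Hence, for large $M_2$, the columns $b_{p_i}$ of $B'$ satisfy
\begin{equation}\label{outside}
(T_jb_{p_i})_k<0\qquad\text{for all }0\le i<J,\quad 1\le j\le J,\quad k\notin I_j .
\end{equation}
Fix $M_2$ with both properties.

\emph{Step 3: the last type.} Choose a rational $w\in\R^{n-1}$, with positive entries and $\e^Tw=1$, so close to $e_{p_J}$ that $\psi=B'w$ is strictly concave. Define
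\[
B=\begin{bmatrix}B'&-\psi-M_3\e\\ -\psi^T-M_3\e^T& w^T\psi\end{bmatrix},\qquad x^*=\frac12\begin{bmatrix}w\\1\end{bmatrix}.
\]
Direct multiplication gives $Bx^*=-(M_3/2)\e$. Property (B1) is unchanged. Property (B2) now holds for $k=n$ as well, since $L_{jl}(b_n)=-L_{jl}(\psi)<0$.

As $M_3\to\infty$, the last coordinate of each of the first $n-1$ columns tends to $-\infty$. So for large $M_3$, the column $b_{p_J}$ is strictly concave and \eqref{outside} also holds for $k=n$. The vector $b_n+M_3\e=(-\psi,\ w^T\psi+M_3)$ is strictly convex for large $M_3$. This proves (B4).

To prove (B3), let $y=\sum_it_ib_{p_i}$ with $\sum_it_iV_i\in G_j$. The $t_i$ are not all zero, so $T_jy$ is negative outside $I_j$ by \eqref{outside}. It vanishes at $p_j-1$ and $p_j$. By (B1),
\[
(T_jy)_{p_j+l}=-\frac{L_{jl}(y)}{1-\lambda_{jl}}=-\frac{\ell_{jl}(\sum_it_iV_i)}{1-\lambda_{jl}}<0 .
\]
Adding a small positive multiple of $a$ to $T_jy$ makes $p_j$ its unique largest coordinate. Proposition \ref{prop:g}(i) gives $g_{p_j}(y)>0$.

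For (B5) we use an elementary fact: if a symmetric matrix is positive definite on $\e^\perp$, adding a large multiple of $\e\e^T$ makes it positive definite. Write a nonzero $\zeta\in\e^\perp\subset\R^n$ as $(\eta,0)+t(w,1)$. Then $\e^T\eta=-2t$ and $\eta\ne0$, and
\[
\zeta^TB\zeta=\eta^TB'\eta+\tfrac12M_3(\e^T\eta)^2 .
\]
For large $M_3$ this is positive for all such $\zeta$. Now add a large multiple $M_4\e\e^T$ to $B$. This gives (B5) and does not affect (B1)--(B4).

Each of $M_0,M_1,M_2,w,M_3,M_4$ was chosen to satisfy finitely many strict rational inequalities or a definiteness test. All of them can therefore be found by search. \qed

\end{document}
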